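\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Property}
\newtheorem{cor}{Corollary}
\newcommand{\B}{\mathcal B}
\newcommand{\gs}{\ge_{st}}
\newcommand{\ls}{\le_{st}}

\begin{document}
\title{Myopic Sensing of Multi-State Channels: Weaker Sufficient Conditions, Multiple Plays and Partial Converses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In each slot a user senses $m$ of $N$ independent $K$-state Markov channels with a common transition matrix, sees their states exactly, and earns state-dependent rewards. For $m=1$, Ouyang and Teneketzis proved the myopic policy optimal under four conditions: monotone rows, ordered initial beliefs, two-step distributions lying between rows $L-1$ and $L$, and separated rewards. We improve this theorem in two ways.

First, for every $m$, we replace the first three conditions by a ranking of the attainable beliefs that the transition matrix preserves, and the fourth by an explicit reward inequality along that ranking. This yields an open set of three-state chains, violating the third condition, for which myopic sensing from stationarity is optimal for every nondecreasing reward.

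Second, for $m=1$ we keep the first three conditions and strictly weaken the fourth. For nonsingular matrices, the separation we require below state $L$ is necessary, up to a factor $(1+2q)/(1-q)$, for optimality over all $N$, horizons and permitted initial beliefs. Here $q$ is the largest probability of moving from a state below $L$ to a state $L$ or higher. In an undiscounted example with $q=2\varepsilon$, the critical separation is asymptotic to $\frac12\sqrt{\pi\varepsilon}$, whereas the earlier condition asks for about $2/3$.
\end{abstract}

\section{Introduction and Literature Survey}
\subsection{Motivation}
A radio that can sense only a few fading channels at a time gets two things from each choice: an immediate rate, and information for later choices. The myopic policy disregards the information and takes the channels that currently look best. It is easy to implement, so one wants to know when it loses nothing.

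The question concerns a restless bandit \cite{whittle}, and such problems are intractable in general \cite{pt}. For channels with more than two states, the known answers restrict both the dynamics and the rewards. We ask how much of this restriction is needed.

\subsection{Related Work}
For identical two-state channels, myopic sensing was shown to be optimal for $N=2$ in \cite{zkl}. Under positive correlation this was extended to all $N$ in \cite{ahmad} and to several sensed channels in \cite{al}; see also \cite{lla}.

The closest work is that of Ouyang and Teneketzis \cite{ot}, who treat $K$ states and $m=1$ under the conditions (A1)--(A4) recalled in Section~\ref{sub:cond}. Wang, Chen and Yu \cite{wcy} give closed-form sufficient conditions for sensing several multi-state channels with time-varying transition matrices. Wang \cite{wang} studies noisy observations under likelihood-ratio ordering and a threshold condition akin to (A3), and notes an extension to multiple plays. He requires every reward increment to exceed its entire discounted future effect. For two positively correlated states this restricts the product of the discount factor and the correlation to at most $1/2$, so it does not recover \cite{ahmad,al}. The area is reviewed in \cite{nino}. We do not treat noisy observations or time-varying matrices.

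\subsection{Contribution of the Paper}
Theorem~\ref{thm:gen} holds for any $m$ and assumes none of (A1)--(A3). It needs a ranking of the attainable beliefs that is preserved by the transition matrix, and a reward inequality along that ranking. It covers the positively correlated two-state channels of \cite{ahmad,al}. It also covers an open set of three-state chains for which, from a stationary start, no reward separation is needed (Corollary~\ref{cor:open}).

Theorem~\ref{thm:one} concerns $m=1$ under (A1)--(A3) and strictly contains the main theorem of \cite{ot}. Theorem~\ref{thm:nec} gives necessary conditions for nonsingular matrices satisfying (A1) and (A3). These nearly match Theorem~\ref{thm:one} for the states below $L$ when upward crossings are rare. They also show that neither constant in Theorem~\ref{thm:gen} can be reduced by a fixed factor.

Several tools are borrowed. Ordering-based policies and their rotation and interchange inequalities come from \cite{ahmad,al,ot}, and the constant $h$ comes from \cite{ot}. For monotone chains, our bound $\sigma$ is the one in \cite{wang}. The new ingredients are an argument that overstating one belief causes at most one wrong decision, and a sharper bound on the value of sensing a channel early.

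\subsection{Organization}
Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:fin} and~\ref{sec:inf} treat finite and infinite horizons. Section~\ref{sec:nec} proves the necessary conditions, Section~\ref{sec:comp} compares our conditions with earlier ones, and Section~\ref{sec:end} concludes. The intermediate properties are proved in the appendices.

\section{Model and Optimization Problems}\label{sec:model}
\subsection{The Model}
The $N$ channels are independent Markov chains on $\{1,\dots,K\}$ with transition matrix $P=(p_{ij})$, whose rows are $P_1,\dots,P_K$. At each time $t=0,1,\dots$ the user senses $m$ channels, where $1\le m<N$. A sensed channel in state $i$ reveals that state and pays $R_i$. We write $R$ for the column vector of rewards and $r_i=P_iR$.

Let $\Pi$ be the set of probability row vectors, so that $\Pi P$ is the convex hull of the rows. Channel $n$ starts with distribution $\pi^n_0$. The \emph{belief} of a channel is the conditional distribution of its state. A belief $x$ becomes $P_i$ if the channel is sensed in state $i$, and $xP$ if it is not sensed. Thus all beliefs at time $t$ lie in
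\[
\B_t=\{\pi_0^nP^t: 1\le n\le N\}\cup\{P_iP^s: 1\le i\le K,\ 0\le s<t\}.
\]

A \emph{direction} is a row vector $\eta$ with zero sum. For $k=2,\dots,K$ put $\bar\eta_k=\sum_{i\ge k}\eta(i)$ and $\delta_k=e_k-e_{k-1}$, where the $e_k$ are the unit vectors. For a column vector $v$ put $\Delta v_k=v_k-v_{k-1}$. Then
\[
\eta=\sum_k\bar\eta_k\delta_k,\qquad \eta v=\sum_k\bar\eta_k\Delta v_k .
\]
We call $\eta$ \emph{positive} if all $\bar\eta_k\ge0$, and write $x\gs y$ if $x-y$ is positive. Finally, let $d=\Delta R$ and $Q_{kl}=\sum_{j\ge l}(p_{kj}-p_{k-1,j})$ for $2\le k,l\le K$, so that $\Delta(Pv)=Q\,\Delta v$.

\subsection{The Optimization Problems}
Let $R(t)$ be the total reward at time $t$. Problem (P1) is to maximize $E\sum_{t=0}^T\beta^tR(t)$, with $0<\beta\le1$, over all policies based on past observations. Problem (P2) is the same with $T=\infty$ and $\beta<1$.

Given a ranking of beliefs, the \emph{myopic policy} senses $m$ channels of highest rank. The ranking is $\gs$ unless another is specified. Under each of our sets of conditions, this policy maximizes the immediate expected reward.

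Let $V_t$ be the optimal value of (P1) from time $t$, as a function of the $N$ beliefs, with $V_{T+1}=0$. It is symmetric. It is also convex in each belief, because the value of a fixed policy is affine in each belief.

\section{Analysis of the Finite Horizon Problem}\label{sec:fin}
\subsection{Key Assumptions/Conditions}\label{sub:cond}
Fix $L\in\{2,\dots,K\}$. For $x\in\Pi$ let $q(x)=\sum_{j\ge L}x(j)$, and let $q_i=q(P_i)$. The theorem of \cite{ot} states that the myopic policy is optimal for $m=1$ and $\beta<1$ under the following conditions.
\begin{enumerate}[({A}1)]
\item $P_K\gs\dots\gs P_1$.
\item The initial beliefs lie in $\Pi P$ and are totally ordered by $\gs$.
\item $P_{L-1}\ls P_1P$ and $P_KP\ls P_L$.
\item $d_k\ge\beta\delta_kPM\ge\beta\delta_kPU\ge0$ for $k\ne L$, and $d_L\ge\beta(h_0-r_{L-1})\ge0$, where
\[
U_i=R_i+\beta1_{\{i\ge L\}}(P_i-P_{L-1})U,\quad M=U+\beta q_KPU,\quad h_0=r_K+\beta\sum_{j<L}p_{Kj}(h_0-r_j).
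\]
\end{enumerate}

Call a number $h$ \emph{admissible} if $h\ge\max_ir_i$ and
\begin{equation}\label{eq:h}
xR+\beta\sum_{j<L}x(j)(h-r_j)\le h\qquad\text{for all }x\in\Pi P .
\end{equation}
It suffices to check (\ref{eq:h}) on the rows of $P$. If $\beta<1$, every large $h$ is admissible. In both sets of conditions below, $h$ is a fixed admissible number.

\subsubsection*{Conditions for any $m$}
With absolute values taken entrywise, define
\[
\sigma=\sum_{s\ge0}\beta^s|Q|^{s+1}|d|,\qquad r_*=\inf_{s\ge0}P_{L-1}P^sR,\qquad
g=h-\min_x\Big[\sum_{j<L}x(j)r_j+q(x)r_*\Big],
\]
where $x$ ranges over the rows of $P$ and the initial beliefs. Note that $g\ge0$. Let $\succeq$ be a reflexive and transitive relation on $\Pi$.
\begin{enumerate}[({B}1)]
\item $P_K\succeq\dots\succeq P_1$. For every $t$ and all $a,b\in\B_t$, the beliefs $a$ and $b$ are comparable, $a\succeq b$ implies $aP\succeq bP$, and $P_L\succeq aP$.
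\item The vector $\sigma$ is finite. For every $t$ and all $a\succeq b$ in $\B_t$, the direction $\eta=a-b$ satisfies
\[
\eta R\ \ge\ \beta\sum_k|\bar\eta_k|\sigma_k-\beta\,\bar\eta_L^{\,+}(\sigma_L-g)^+ .
\]
\end{enumerate}

For example, rank beliefs by expected reward, number the states so that $r_i$ is nondecreasing, and take $L=K$. Then (B1) says only that two unsensed channels keep their relative rank.

If $\succeq$ is $\gs$ and $\beta<1$, then (B1) makes $\sigma$ finite, and (B2) follows from
\begin{equation}\label{eq:simple}
d_k\ge\beta\sigma_k\quad(k\ne L),\qquad d_L\ge\beta g .
\end{equation}
In general (B2) asks for less than (\ref{eq:simple}), since a surplus in one reward increment may cover a deficit in another.

\subsubsection*{A condition for $m=1$}
For $y\in\Pi P$, define column vectors by $G^0(y)=0$ and
\begin{equation}\label{eq:G}
G^n_i(y)=R_i+\beta1_{\{i\ge L\}}(P_i-yP)\,G^{n-1}(yP).
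\end{equation}
Put
\[
y_s=P_1P^s,\qquad \kappa=(1-q_1)q_{L-1}+q_1q_K,\qquad u_k=\beta\sup_{n\ge1}\delta_kP\,G^n(y_1).
\]
Our replacement for (A4) is the following.
\begin{enumerate}
\item[(C)] $R$ is nondecreasing, $d_L\ge\beta(h-r_{L-1})$, and for $k\neq L$,
\begin{equation}\label{eq:C}
d_k\ge\beta\sup_{n\ge1}\delta_kP\big[G^n(y_1)+\beta\kappa PG^{n-1}(y_2)\big].
\end{equation}
\end{enumerate}

The vector $U$ values a channel against an alternative that stays at $P_{L-1}$ forever. The vector $G^n$ takes into account that the alternative recovers while it waits. In addition, $q_K$ is replaced by $\kappa$, which is at most $\min\{q_K,2q_{L-1}\}$ under (A1). Examples satisfying the new conditions are given in Section~\ref{sec:comp}.

\subsection{Properties of Policies that Overstate One Belief}
Assume (B1) and (B2). Tag one channel, let $a$ be its belief, and let $Z$ list the other beliefs. Ties within $Z$ are broken by channel index.

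Let $A_t(a|Z)$ be the value of sensing the tagged channel together with the $m-1$ best others and then acting optimally. The loss from this decision is
\[
D_t(a|Z)=V_t(a,Z)-A_t(a|Z)\ge0 .
\]
We set $A_{T+1}=D_{T+1}=0$.

For $w\in\B_t$, consider the policy that treats the tagged belief as if it were $w$. At time $t+s$ it senses the $m$ best other channels, as long as at least $m$ of them rank strictly above $wP^s$. At the first $s=\tau$ for which this fails, it senses the tagged channel and the $m-1$ best others. Afterwards it acts optimally. Let $J^w_t(a|Z)$ be its value when the true belief is $a$. Both $A_t$ and $J_t^w$ are affine in $a$.

\begin{prop}\label{p:slope}
There is an interval $I_k$ of length $\sigma_k$ that contains $V_t(P_k,Z)-V_t(P_{k-1},Z)$ and $J^w_t(P_k|Z)-J^w_t(P_{k-1}|Z)$ for all $t$, $w$ and $Z$.
\end{prop}

We shall prove by backward induction the following statement $(H_t)$ about beliefs in $\B_t$.
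\begin{enumerate}[(a)]
\item Suppose play is optimal after time $t$. If $x\succeq y$, replacing a sensed channel of belief $y$ by an unsensed one of belief $x$ does not reduce the value.
\item If $a\succeq b$, then $D_t(a|Z)\le D_t(b|Z)$.
\item If $t\ge1$, then $D_t(a|Z)\le h-aR$.
\end{enumerate}
By (a), every myopic action is optimal, and $A_t$ is the best value among actions that include the tagged channel. In particular, $D_t(a|Z)=0$ if fewer than $m$ entries of $Z$ rank strictly above $a$.

\begin{prop}\label{p:one}
Suppose $(H_s)$ holds for $t\le s\le T$. For beliefs in $\B_t$ with $w\succeq a\succeq b$:
\begin{enumerate}[(i)]
\item $J^w_t(w|Z)=V_t(w,Z)$.
\item $V_t(a,Z)-V_t(b,Z)\le J^w_t(a|Z)-J^w_t(b|Z)$.
\item If $t\ge1$ and $w\succeq P_{L-1}$, then $V_t(P_{L-1},Z)-J^w_t(P_{L-1}|Z)\le h-r_*$.
\item $J^w_t(a|b,Y)\ge J^w_t(b|a,Y)$ for every list $Y$ of $N-2$ beliefs.
\end{enumerate}
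\end{prop}
The reason is that an overstated belief changes nothing until the channel is sensed, and sensing corrects it. No round-robin structure is involved, which is why (A3) and $m=1$ are not needed.

\begin{prop}\label{p:key}
Suppose $(H_s)$ holds for $t<s\le T$. Let $Y$ list $N-2$ beliefs in $\B_{t+1}$, at most $m-1$ of which rank strictly above $P_L$. Put $F(\cdot,\cdot)=V_{t+1}(\cdot,\cdot,Y)$. If $x\succeq a\succeq b$ in $\B_t$ and $\eta=a-b$, then
\begin{equation}\label{eq:key}
\eta R+\beta\sum_i\eta(i)F(P_i,xP)\ \ge\ \beta\sum_jx(j)\big[F(aP,P_j)-F(bP,P_j)\big].
\end{equation}
\end{prop}
In words, an improvement from $b$ to $a$ is worth at least as much when the channel is sensed now as when a better channel is sensed in its place. Properties~\ref{p:slope}--\ref{p:key} are proved in Appendix~\ref{app:A}.

\subsection{Properties of Ordering-Based Policies}
Now let $m=1$ and assume (A1) and (A3). Then $P$ maps positive directions to positive directions, and
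\begin{equation}\label{eq:sand}
P_{L-1}\ls y_1\ls xP\ls P_L\qquad(x\in\Pi P).
\end{equation}

Following \cite{ot}, keep the channels in a list, sense the head, and send it to the back whenever its state is below $L$. All list entries lie in $\Pi P$, and $zP$ is taken entry by entry. The value over $n$ slots satisfies $W_0=0$ and
\begin{equation}\label{eq:W}
W_n(x,z)=xR+\beta\sum_{i\ge L}x(i)W_{n-1}(P_i,zP)+\beta\sum_{i<L}x(i)W_{n-1}(zP,P_i).
\end{equation}
By (\ref{eq:sand}), a list sorted from best to worst stays sorted, and its policy is myopic.

The function $W_n$ is affine in each entry. When one entry is a direction, $W_n$ denotes the corresponding linear part; for instance, $W_n(x-y,z)=W_n(x,z)-W_n(y,z)$. A list is \emph{marked} if exactly one entry, the mark, is a positive direction. Put $\Gamma_n(x;z)=W_n(x,z)-W_n(z,x)$.

Entries beyond position $n$ are never sensed in $n$ slots. Hence induction on (\ref{eq:G}) and (\ref{eq:W}) gives, for every direction $\eta$,
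\begin{equation}\label{eq:long}
W_n(\eta,y,\dots,y)=\eta\,G^n(y)\qquad(N>n).
\end{equation}

\begin{prop}\label{p:rot}
Suppose $d\ge0$, $d_L\ge\beta(h-r_{L-1})$, and $d_k\ge u_k$ for $k<L$. For all $n\ge1$ and positive $\eta$:
\begin{enumerate}[(i)]
\item $W_n(\ell)\ge\beta W_{n-1}(\ell P)$ for every marked list $\ell$.
\item $\Gamma_n(x;z)\le0$ if $z$ is marked, and $\Gamma_n(\eta;z)\ge0$.
\item If every entry of $z$ dominates $y\in\Pi P$, then
\[
\Gamma_n(\eta;z)\le W_n(\eta,z)-\beta W_{n-1}(zP,\eta P)\le\eta G^n(y).
\]
\item For lists of beliefs, $W_n(\ell)\le h+\beta W_{n-1}(\ell P)$ and $\Gamma_n(x;z)\ge xR-h$.
\end{enumerate}
\end{prop}
Part (iii) is the main gain over \cite{ot}, where the corresponding bound is $\eta U$.

\begin{prop}\label{p:swap}
Under (C), exchanging the mark with the entry just ahead of it does not decrease $W_n$.
\end{prop}
Taking the mark to be $x-y$ shows that, of two adjacent beliefs $x\gs y$, it is at least as good to put $x$ first. Properties~\ref{p:rot} and~\ref{p:swap} are proved in Appendix~\ref{app:B}.

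\subsection{Optimality of the Myopic Policy}
\begin{thm}\label{thm:gen}
Under (B1) and (B2), the myopic policy for $\succeq$ is optimal for (P1), for every $m<N$ and every $T$.
\end{thm}
\begin{proof}
Assume $(H_s)$ for $t<s\le T$, which is vacuous when $t=T$. We prove $(H_t)$.

Each comparison below involves two channels, of which one is sensed. Of the remaining $N-2$ channels, the same $m-1$ are sensed on both sides. Their next beliefs form a random list $Y$ that is independent of the two channels. By (B1), $Y$ meets the hypothesis of Property~\ref{p:key}. Expectations are over $Y$.

(a) Sensing $x$ instead of $y$ changes the value by
\[
(x-y)R+\beta E\Big[\sum_ix(i)F(P_i,yP)-\sum_iy(i)F(P_i,xP)\Big].
\]
This is nonnegative by (\ref{eq:key}) with $a=x$ and $b=y$.

(b) Let $x$ be the $m$-th best entry of $Z$. If $a\succeq x$, then $D_t(a|Z)=0$, and both (b) and (c) hold. Otherwise $x\succeq a\succeq b$. Let $c$ be the immediate expected reward of the $m-1$ best entries of $Z$. By (a),
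\begin{align*}
V_t(a,Z)&=c+xR+\beta E\sum_jx(j)F(aP,P_j),\\
A_t(a|Z)&=c+aR+\beta E\sum_ia(i)F(P_i,xP),
\end{align*}
and the same formulas hold for $b$. Now (\ref{eq:key}) gives (b).

(c) By convexity and the definition of $A_{t+1}$,
\[
\sum_ia(i)F(P_i,xP)\ge F(aP,xP)\ge\sum_jx(j)A_{t+1}(P_j|aP,Y).
\]
Therefore
\[
D_t(a|Z)\le xR-aR+\beta E\sum_jx(j)D_{t+1}(P_j|aP,Y).
\]
The loss on the right is zero for $j\ge L$ and at most $h-r_j$ for $j<L$. Since $t\ge1$, we have $x\in\Pi P$, and (\ref{eq:h}) gives (c).
\end{proof}

\begin{thm}\label{thm:one}
Let $m=1$ and assume (A1)--(A3).
\begin{enumerate}[(i)]
\item Under (C), the myopic policy is optimal for (P1), for every $N$ and $T$.
\item For $\beta<1$, (A4) implies (C) with $h=h_0$.
\item (C) holds if $d\ge0$, $d_L\ge\beta(h-r_{L-1})$, and $d_k\ge(1+\kappa)u_k$ for $k\ne L$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) By induction on the horizon, it suffices to consider policies that sense some channel first and are myopic afterwards. By (\ref{eq:sand}), such a policy is the policy of the list with that channel at the head and the rest sorted. By Property~\ref{p:swap}, sorting the whole list does not reduce its value.

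(ii) We have $\Delta U_k=d_k+\beta1_{\{k\ge L\}}(Q\Delta U)_k$. The matrix $Q$ is nonnegative and has bounded powers, so iteration gives $\Delta U\ge d\ge0$. Hence (A4) makes the vector
\[
v_j=R_j+\beta1_{\{j<L\}}(h_0-r_j)
\]
nondecreasing, and so $P_iv\le P_Kv=h_0$. Also $h_0\ge r_K$, because $r_K\ge r_j$ for all $j$. Thus $h_0$ is admissible.

Next, (\ref{eq:G}) reads
\begin{equation}\label{eq:dG}
\Delta G^n_k(y)=d_k+\begin{cases}0,&k<L,\\ \beta(P_L-yP)G^{n-1}(yP),&k=L,\\ \beta\delta_kPG^{n-1}(yP),&k>L.\end{cases}
\end{equation}
By (\ref{eq:sand}) and induction, $0\le\Delta G^n(y)\le\Delta U$, where the lower bound uses only $d\ge0$. Since $\kappa\le q_K$, the right side of (\ref{eq:C}) is at most $\beta\delta_kPM$.

(iii) Property~\ref{p:rot} applies for every $N$. Its part (i) and (\ref{eq:long}) give $\beta\eta PG^{n-1}(y_2)\le\eta G^n(y_1)$ for positive $\eta$. Take $\eta=\delta_kP$.
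\end{proof}

\subsection{Discussion}
Both proofs split the difference of two beliefs into the steps $\delta_k$ and bound the future cost of each step. At $k=L$ the cost is bounded by that of one wrong decision, which can stay small even when the chain mixes slowly. At the other steps it is bounded by a marginal value.

Theorem~\ref{thm:gen} bounds that marginal value as if the channel might be sensed forever. Theorem~\ref{thm:one} uses the list structure to count essentially one visit. For $L>2$ we do not claim that either theorem contains the other.

\section{The Infinite Horizon Problem}\label{sec:inf}
\begin{thm}
Let $\beta<1$. Under the hypotheses of Theorem~\ref{thm:gen} or of Theorem~\ref{thm:one}(i), the myopic policy is optimal for (P2).
\end{thm}
\begin{proof}
Neither the hypotheses nor the policy depend on $T$. Compare the myopic policy with any other policy up to time $T$, and let $T\to\infty$. The omitted rewards are $O(\beta^T)$.
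\end{proof}

\section{Necessary Conditions}\label{sec:nec}
\begin{thm}\label{thm:nec}
Assume (A1) and (A3). Let $P$ be nonsingular and $R$ nondecreasing.
\begin{enumerate}[(i)]
\item Suppose the myopic policy is optimal for $m=1$, for all $N$ and $T$, and for all initial beliefs satisfying (A2). Then $d_k\ge(1-q_1)u_k$ for $k<L$.
\item Suppose it is optimal for $T=1$, for all $m<N$, and for all initial beliefs satisfying (A2). Then $d_L\ge\beta(P_KP-P_{L-1})R$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $P$ is nonsingular, $\Pi P$ is a simplex of dimension $K-1$. Take $y$ in its relative interior, and $\gamma>0$ so small that $x=y+\gamma\delta_k\in\Pi P$. Give one channel the belief $x$ and all others the belief $y$. We compare two policies that have the same value at $\gamma=0$, and measure their gains over that value.

(i) Let $T=n$ and $N>n+2$. By (\ref{eq:long}), the myopic policy gains $\gamma\delta_kG^{n+1}(y)=\gamma d_k$.

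The second policy first senses a channel of belief $y$ and sees a state $j$. It continues with the list $(xP,yP,\dots,yP,P_j)$ if $j<L$, and with $(P_j,yP,\dots,yP,xP)$ otherwise. The last entry is never reached, so this policy gains $\gamma\beta(1-q(y))\,\delta_kPG^n(yP)$. Compare the two gains, let $y\to P_1$, and take the supremum over $n$.

(ii) Let $k=L$ and $N=2m+1$. In the last slot the myopic policy keeps the channels seen in states $L$ or higher, and replaces the others by channels of belief $yP$. It gains $\gamma[d_L+\beta(r_L-yPR)]$.

The second policy first senses $m$ channels of belief $y$, and uses the channel of belief $xP$ as its first replacement. It gains $\gamma\beta(1-q(y)^m)(r_L-r_{L-1})$. Since $q(y)<1$, we may let $m\to\infty$ and then $y\to P_K$.
\end{proof}

Thus, for $k<L$, the separation $(1+\kappa)u_k$ in Theorem~\ref{thm:one}(iii) exceeds the necessary one by the factor
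\[
\frac{1+\kappa}{1-q_1}\le\frac{1+2q_{L-1}}{1-q_{L-1}} .
\]

\section{Comparison with Earlier Results}\label{sec:comp}
\subsection{Two States, and (A1)--(A4) with Multiple Plays}
Let $K=2$, $R=(0,1)^T$ and $p_{22}\ge p_{12}$, excluding the case where $P=I$ and $\beta=1$. Then $h=r_1+1$ is admissible and $g=1$. So (B1) and (B2) hold for $\gs$ and all initial beliefs, and Theorem~\ref{thm:gen} gives the conclusion of \cite{ahmad,al}.

For general $K$, let $\beta<1$ and assume (A1)--(A4). Then (B1) holds for $\gs$ by (\ref{eq:sand}), and $r_*=r_{L-1}$. If $L=2$, then $\sigma_k=\delta_kPU$ and $g=h_0-r_1$. So in this case the unchanged hypotheses of \cite{ot} give optimality for every $m$.

For any $L$, the same conclusion holds if in addition $d_k\ge2\beta\delta_kPU$ for $k\ne L$ and $d_L\ge2\beta(h_0-r_{L-1})$. Indeed, $(I-\beta Q)\Delta U\ge d/2$ then gives $\sigma\le2Q\Delta U$. Also, $xPR\ge r_{L-1}$ gives $\sum_{j<L}x(j)(r_{L-1}-r_j)\le h_0-r_{L-1}$ for $x\in\Pi P$, so $g\le2(h_0-r_{L-1})$. Hence (\ref{eq:simple}) holds.

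\subsection{Chains that Need No Reward Separation}
\begin{cor}\label{cor:open}
Let $P$ be any stochastic matrix sufficiently close to
\[
P^\circ=\begin{bmatrix}0.20&0.78&0.02\\0.17&0.64&0.19\\0.05&0.08&0.87\end{bmatrix}.
\]
Let each initial belief be stationary or of the form $P_iP^s$. Then the myopic policy is optimal for (P1) for every nondecreasing $R$ and all $\beta$, $m$, $N$ and $T$. Condition (A3) fails for every $L$.
\end{cor}
\begin{proof}
Constant rewards are trivial, so normalize $R_1=0$ and $R_3=1$. This leaves a compact set of rewards. Take $L=3$, $\nu=P_3-P_1$ and $h=r_1+1.14\,\nu R$. We verify the conditions at $\beta=1$, which implies them for smaller $\beta$.

At $P^\circ$ the rows are $P_1+\theta\nu$ with $\theta=0,\,0.2,\,1$, and multiplication by $P^\circ$ sends $\theta$ to $0.176+0.71\theta$. Thus $P_1P$ lies strictly below $P_2$ and $P_3P$ strictly above it. So (A3) fails at and near $P^\circ$.

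Measure rewards from $r_1$ in units of $\nu R$. At $P^\circ$, the left side of (\ref{eq:h}) is at most $1.1322<1.14$. Also $\sigma_2=0.2/0.29<0.69$ and $g=0.98$. Hence
\[
\bar\nu_2\sigma_2+\bar\nu_3g<0.15\cdot0.69+0.85\cdot0.98<0.94 .
\]
So $\nu$ is interior to the closed convex cone $\mathcal K$ of positive directions with $\eta R\ge\bar\eta_2\sigma_2+\bar\eta_3g$. At $P^\circ$ the five directions
\[
P_2-P_1,\quad P_3-P_2,\quad P_2-P_1P,\quad P_2P-P_2,\quad P_1P^2-P_2
\]
are positive multiples of $\nu$. Near $P^\circ$ we have $r_*=r_2$, and $\sigma$ and $g$ are continuous. So, uniformly in $R$, the number $h$ stays admissible and the five directions stay in $\mathcal K$.

Define $a\succeq b$ by $a-b\in\mathcal K$. Since $\delta_2P,\delta_3P\in\mathcal K$, this order is preserved by $P$, and all of $\Pi P$ lies between $P_1$ and $P_3$. Every $P_iP^s$ other than $P_1$ and $P_1P$ lies above $P_2$, and these two lie below it. By passing to the limit, the stationary belief also lies above $P_2$. Thus each attainable belief is comparable with each row. Applying powers of $P$ shows that any two attainable beliefs are comparable. This proves (B1) and (B2), and $\succeq$ agrees with $\gs$ on these beliefs.
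\end{proof}

The reward condition of \cite{wang} is $d\ge\beta\sigma$. At $P^\circ$, for nonconstant $R$, it forces $0.71\beta\le1/2$. Corollary~\ref{cor:open} has no such restriction.

\subsection{Slowly Varying Channels}
For $0<\varepsilon\le1/4$, let $K=L=3$ and
\[
P=\begin{bmatrix}\varepsilon&1-2\varepsilon&\varepsilon\\ \varepsilon&1-3\varepsilon&2\varepsilon\\0&\varepsilon&1-\varepsilon\end{bmatrix},\qquad\text{so that}\qquad Q=\begin{bmatrix}0&\varepsilon\\ \varepsilon&1-3\varepsilon\end{bmatrix}.
\]
This matrix is nonsingular and satisfies (A1). It satisfies (A3) because $P_1P-P_2=\varepsilon^2\delta_2+\varepsilon(1-4\varepsilon)\delta_3$. With $\rho_s=1-\varepsilon-y_s(3)$, unrolling (\ref{eq:G}) for nondecreasing $R$ gives
\begin{equation}\label{eq:u2}
u_2=\beta\varepsilon\Big[d_3+\sum_{s\ge2}\beta^{s-1}\big(\rho_sd_3+y_s(1)d_2\big)\prod_{v=2}^{s-1}\rho_v\Big].
\end{equation}

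\begin{cor}\label{cor:slow}
For this matrix let $m=1$, $\beta=1$, $d_3=1$ and $0\le d_2\le2$. As $\varepsilon\to0$, the myopic policy is optimal for all $N$, $T$ and initial beliefs satisfying (A2) if $d_2\ge(\frac12+o(1))\sqrt{\pi\varepsilon}$, and only if $d_2\ge(\frac12-o(1))\sqrt{\pi\varepsilon}$. Condition (A4) requires $d_2\ge\frac23-o(1)$.
\end{cor}
\begin{proof}
Here $r_2-r_1=\varepsilon$ and $r_3-r_2\le1-\varepsilon$. Substitution shows that $h=r_2+1$ is admissible, so the condition on $d_3$ in (C) holds. Since $q_1=\varepsilon$ and $\kappa\le3\varepsilon$, Theorems~\ref{thm:one} and~\ref{thm:nec} reduce the first claim to estimating $u_2$.

We have $y_s(1)\le\varepsilon$ and
\[
y_{s+1}(3)=2\varepsilon+(1-3\varepsilon)y_s(3)-\varepsilon y_s(1).
\]
For fixed $c$ and $s\le c\varepsilon^{-1/2}$, this gives $y_s(3)=2\varepsilon s+O(\varepsilon)$. So the $s$-th term of the sum in (\ref{eq:u2}) is $(1+o(1))e^{-\varepsilon s^2}$. Since $\rho_s$ is nonincreasing, the remaining terms sum to $O(e^{-c^2}\varepsilon^{-1/2}/c)$. Letting $c$ grow gives, uniformly in $d_2$,
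\[
u_2\sim\varepsilon\int_0^\infty e^{-\varepsilon s^2}ds=\tfrac12\sqrt{\pi\varepsilon}.
\]
Finally, $\Delta U_3=(1+\varepsilon d_2)/(3\varepsilon)$, so $\delta_2PM=\varepsilon[\Delta U_3+(1-\varepsilon)(\Delta U_3-1)]\to2/3$.
\end{proof}

Lowering $\beta$ preserves (C), and $M$ is continuous in $\beta$ here. So (C) is strictly weaker than (A4) in the range $\beta<1$ as well.

The same matrices show that Theorem~\ref{thm:gen} becomes false if either $\sigma$ or $g$ is multiplied by a constant $\lambda<1$. Fix $\beta<1$ and $\lambda<\lambda'<1$, and consider initial beliefs satisfying (A2). The number $h=r_2+(r_3-r_2)/(1-\beta\varepsilon)$ is admissible and gives $g\sim r_3-r_2$ as $\varepsilon\to0$.

For $\sigma$, take $d_3=1$ and $d_2=\lambda'\beta\varepsilon/(1-\beta)$. Then $\beta\sigma_2\sim u_2\sim\beta\varepsilon/(1-\beta)$ and $\beta g\to\beta<d_3$. For small $\varepsilon$ the weakened form of (\ref{eq:simple}) holds, but the inequality in Theorem~\ref{thm:nec}(i) fails.

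For $g$, take $d_2=1$ and let $d_3$ solve $d_3=\lambda'\beta(r_3-r_2)$. Then $d_3=O(\varepsilon)$ and $\sigma_2=O(\varepsilon^2)$, so the weakened form of (\ref{eq:simple}) again holds for small $\varepsilon$. But $(P_3P-P_2)R=(1-\varepsilon)(r_3-r_2)$, so the inequality in Theorem~\ref{thm:nec}(ii) fails.

\section{Conclusion}\label{sec:end}
A preserved ranking of the beliefs, together with the reward inequality (B2), makes myopic sensing optimal for any number of sensed channels. For one sensed channel under (A1)--(A3), the separation required in \cite{ot} can be too large by an unbounded factor. For nonsingular matrices, our replacement is nearly necessary below $L$ when upward crossings are rare.

We have not obtained an exact characterization. In particular, we do not know whether any separation above $L$ is needed when $m=1$.

\appendices
\section{}\label{app:A}
\begin{proof}[Proof of Property~\ref{p:slope}]
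Write $Q^\pm$ and $d^\pm$ for the entrywise positive and negative parts. Let $(\sigma^+,\sigma^-)$ be the least nonnegative solution of
\[
\sigma^\pm=Q^+(d^\pm+\beta\sigma^\pm)+Q^-(d^\mp+\beta\sigma^\mp).
\]
Iteration from zero shows that it exists and that $\sigma^++\sigma^-=\sigma$. Put $I_k=[-\sigma^-_k,\sigma^+_k]$ and
\[
\mathcal S=\{v:\ -d^--\beta\sigma^-\le\Delta v\le d^++\beta\sigma^+\}.
\]
The set $\mathcal S$ is convex and contains $0$. If $v\in\mathcal S$, then $\delta_kPv\in I_k$ for all $k$, and hence $\beta Pv\in\mathcal S$. If $\Delta f_k\in I_k$ for all $k$, then $R+\beta f\in\mathcal S$.

We use backward induction, starting from $V_{T+1}=0$. Consider any policy from time $t$ that acts optimally after it first senses the tagged channel, say at time $t+\tau$. Until then its observations are independent of that channel. Its value is therefore a constant plus $av$, where
\[
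v=E\big[1_{\{t+\tau\le T\}}(\beta P)^\tau(R+\beta f)\big],\qquad f_i=V_{t+\tau+1}(P_i,Z'),
\]
and $Z'$ lists the other beliefs at time $t+\tau+1$. By induction $v\in\mathcal S$, which proves the claim for $J_t^w$.

The difference $V_t(P_k,Z)-V_t(P_{k-1},Z)$ lies between $\delta_kPv$ and $\delta_kPv'$, where $v$ and $v'$ come from optimal policies for $(P_{k-1},Z)$ and $(P_k,Z)$. So it too lies in $I_k$.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:one}]
For $s<\tau$, at least $m$ other channels rank strictly above $wP^s\succeq aP^s$. So the action at time $t+s$ is myopic for the true beliefs, and hence optimal. The only possible loss occurs at time $t+\tau$:
\[
V_t(a,Z)-J^w_t(a|Z)=E\big[1_{\{t+\tau\le T\}}\beta^\tau D_{t+\tau}(aP^\tau|Z_\tau)\big].
\]
Here $Z_\tau$ lists the other beliefs at that time, and the law of $(\tau,Z_\tau)$ does not depend on $a$. For $a=w$ the loss is zero by the definition of $\tau$, which gives (i). Parts (b) and (c) of $(H_{t+\tau})$ give (ii) and (iii).

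In (iv), the untagged one of the two channels never ranks strictly above $wP^s$ for $s\le\tau$. So both systems have the same $\tau$, and sense the same channels of $Y$ before it. It remains to check that
\[
A_{t+\tau}(aP^\tau|bP^\tau,Y_\tau)\ge A_{t+\tau}(bP^\tau|aP^\tau,Y_\tau).
\]
The left side is the best value among actions that include $aP^\tau$. The action on the right either includes $aP^\tau$, or loses nothing when $bP^\tau$ is replaced by $aP^\tau$.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:key}]
For $t=T$ the claim is $\eta R\ge0$, which follows from (B2). Let $t<T$. Put $w=xP$ if $xP\succeq P_{L-1}$, and $w=P_{L-1}$ otherwise. Then $w\succeq aP\succeq bP$. Define
\[
J(i|j)=J^w_{t+1}(P_i|P_j,Y),\qquad \varphi_i=F(P_i,xP)-\sum_jx(j)J(i|j).
\]
By Property~\ref{p:one}(ii), the left side of (\ref{eq:key}) minus the right side is at least $\eta R+\beta\eta\varphi$. Property~\ref{p:slope} gives $|\Delta\varphi_k|\le\sigma_k$. In view of (B2), it suffices to prove $\Delta\varphi_L\ge-g$. Since $x$ is an initial belief or a mixture of rows, this follows from
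\begin{equation}\label{eq:phi}
\varphi_L\ge-\sum_{j<L}x(j)(h-r_j),\qquad \varphi_{L-1}\le q(x)(h-r_*).
\end{equation}

For the first inequality, use $F(P_L,xP)\ge\sum_jx(j)A_{t+1}(P_j|P_L,Y)$ and $J(L|j)\le F(P_L,P_j)$. They give
\[
\varphi_L\ge-\sum_jx(j)D_{t+1}(P_j|P_L,Y).
\]
The loss is zero for $j\ge L$, by the hypothesis on $Y$. For $j<L$ it is at most $h-r_j$.

For the second inequality, suppose first that $w=P_{L-1}$. Then $J(L-1|j)=F(P_{L-1},P_j)$, and convexity gives $\varphi_{L-1}\le0$. If instead $w=xP$, Property~\ref{p:one}(i) gives
\[
\varphi_{L-1}=\sum_jx(j)\big[J(j|L-1)-J(L-1|j)\big].
\]
For $j<L$ the bracket is nonpositive by Property~\ref{p:one}(iv). For $j\ge L$ it is at most $F(P_{L-1},P_j)-J(L-1|j)$, which is at most $h-r_*$ by Property~\ref{p:one}(iii). This proves (\ref{eq:phi}).
\end{proof}

\section{}\label{app:B}
Subtracting from (\ref{eq:W}) gives two identities:
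\begin{align}
W_n(x,z)-\beta W_{n-1}(xP,zP)&=xR-\beta\sum_{i<L}x(i)\Gamma_{n-1}(P_i;zP),\label{eq:I1}\\
W_n(x,z)-\beta W_{n-1}(zP,xP)&=xR+\beta\sum_{i\ge L}x(i)\Gamma_{n-1}(P_i;zP).\label{eq:I2}
\end{align}
They also hold when $x$ is a direction. When $z$ is marked, they hold without the term $xR$.

\begin{proof}[Proof of Property~\ref{p:rot}]
The claims about $\Gamma_0=0$ are trivial. Assume the claims about $\Gamma_{n-1}$. By (ii), $\Gamma_{n-1}(x;z)$ is nondecreasing in $x$ and nonincreasing in each entry of $z$. It vanishes when all entries are equal.

(i) If the mark is not at the head, apply (\ref{eq:I1}) and (ii). If it is at the head, by linearity we may take it to be $\delta_k$. The right side of (\ref{eq:I1}) then equals
\[
d_k-\beta\Gamma_{n-1}(\delta_kP;zP)\ \ (k<L),\qquad d_L+\beta\Gamma_{n-1}(P_{L-1};zP)\ \ (k=L),\qquad d_k\ \ (k>L).
\]
The first is at least $d_k-u_k$, by (iii) with $y=y_1$. The second is at least $d_L-\beta(h-r_{L-1})$, by (iv). All three are nonnegative.

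(ii) For marked $z$, (\ref{eq:I2}) and (i) give
\[
W_n(x,z)\le\beta W_{n-1}(zP,xP)\le W_n(z,x).
\]
Applying this $N-1$ times gives $W_n(z,\eta)\le W_n(\eta,z)$.

(iii) The first inequality is (i). For the second, take $\eta=\delta_k$ in (\ref{eq:I2}) and compare with (\ref{eq:dG}). There is equality for $k<L$, and the case $k>L$ follows from the induction hypothesis. For $k=L$,
\[
\Gamma_{n-1}(P_L;zP)\le\Gamma_{n-1}(P_L;yP,\dots,yP)=\Gamma_{n-1}(P_L-yP;yP,\dots,yP)\le(P_L-yP)G^{n-1}(yP).
\]

(iv) The first claim follows from (\ref{eq:I1}), the induction hypothesis and (\ref{eq:h}). For $i\ge L$, the row $P_i$ dominates every entry of $zP$, so $\Gamma_{n-1}(P_i;zP)\ge0$. Hence (\ref{eq:I2}) and the first claim give
\[
W_n(x,z)\ge xR+\beta W_{n-1}(zP,xP)\ge xR+W_n(z,x)-h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Property~\ref{p:swap}]
The vectors $G^n(y)$ are nondecreasing by (\ref{eq:dG}), so (C) implies the hypotheses of Property~\ref{p:rot}. Assume Property~\ref{p:swap} for all horizons up to $n$; it is trivial for horizon $0$. We first derive two bounds for these horizons, both also trivial for horizon $0$.

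\emph{Step 1: moving one entry to the head.} Let $b$ be an entry of a list $\ell$ of beliefs, and let $\ell'$ be the rest of the list. We claim that
\begin{equation}\label{eq:lift}
W_n(\ell)-W_n(b,\ell')\le h-bR .
\end{equation}
In (\ref{eq:W}) for $W_n(b,\ell')$, each $P_i$ is either best and at the head, or worst and at the back. Moving it to the position that $b$ has in $\ell$ cannot increase $W_{n-1}$. So $W_n(b,\ell')\ge bR+\beta W_{n-1}(\ell P)$, and Property~\ref{p:rot}(iv) gives (\ref{eq:lift}).

\emph{Step 2: exchanging the two ends.} For positive $\eta$, put
\[
X_n(\eta;b,z)=W_n(\eta,z,b)-W_n(b,z,\eta).
\]
This is nonnegative, since $W_n(b,z,\eta)\le W_n(z,\eta,b)\le W_n(\eta,z,b)$. If $b$ and all entries of $z$ dominate $y_1$, we claim that
\begin{equation}\label{eq:X}
X_n(\eta;b,z)\le\eta G^n(y_1)+\beta q(b)\,\eta PG^{n-1}(y_2).
\end{equation}
By Property~\ref{p:rot}(iii) and (\ref{eq:W}),
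\begin{align*}
X_n(\eta;b,z)\le\eta G^n(y_1)&+\beta\sum_{i<L}b(i)\big[W_{n-1}(zP,P_i,\eta P)-W_{n-1}(zP,\eta P,P_i)\big]\\
&+\beta\sum_{i\ge L}b(i)\big[W_{n-1}(zP,P_i,\eta P)-W_{n-1}(P_i,zP,\eta P)\big].
\end{align*}
The brackets with $i<L$ are nonpositive by the induction hypothesis. For $i\ge L$, Property~\ref{p:rot}(ii) and the induction hypothesis give
\[
W_{n-1}(zP,P_i,\eta P)\le W_{n-1}(P_i,\eta P,zP)\le W_{n-1}(\eta P,P_i,zP).
\]
So these brackets are at most $\Gamma_{n-1}(\eta P;P_i,zP)\le\eta PG^{n-1}(y_2)$. This proves (\ref{eq:X}).

\emph{Step 3: reduction to the head.} Consider horizon $n+1$. If the exchange does not involve the head, apply (\ref{eq:W}) and the induction hypothesis. Otherwise, by linearity, we must show that
\[
W_{n+1}(\delta_k,x,z)\ge W_{n+1}(x,\delta_k,z).
\]
Put $\eta=\delta_kP$ and $z'=zP$. The right side equals $\beta\sum_jx(j)C_j$, where
\[
C_j=W_n(\eta,z',P_j)\quad(j<L),\qquad C_j=W_n(P_j,\eta,z')\quad(j\ge L).
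\]

\emph{Step 4: the case $k\ne L$.} We have $W_{n+1}(\delta_k,x,z)\ge d_k+\beta W_n(xP,z',\eta)$. This is an equality for $k<L$, and follows from Property~\ref{p:rot}(ii) for $k>L$. Put $E_j=C_j-W_n(P_j,z',\eta)$. By (\ref{eq:C}), it suffices to prove
\begin{equation}\label{eq:goal}
\sum_jx(j)E_j\le\eta G^n(y_1)+\beta\kappa\,\eta PG^{n-1}(y_2).
\end{equation}
For every $j$ we have $E_j\le X_n(\eta;P_j,z')$, using Property~\ref{p:rot}(ii) when $j\ge L$. For $j\ge L$, the induction hypothesis also gives
\[
E_j\le\Gamma_n(\eta;P_j,z')\le\eta G^n(y_1).
\]

Since $x\gs P_1$, we have $q(x)\ge q_1$. Let $x'\le x$ be the measure consisting of all the mass of $x$ below $L$, together with mass $q_1$ taken from the highest states of $x$. Let $\mu$ be its total mass. If $\mu=0$, the last display gives (\ref{eq:goal}). Otherwise put $b=x'P/\mu$.

We check that $b\gs y_1$. For a nondecreasing vector $v$, the numbers $f_j=(P_j-y_1)v$ are nondecreasing in $j$. They are nonpositive for $j<L$ and satisfy $\sum_jp_{1j}f_j=0$. The sequence $f_j1_{\{j<L\}}$ is therefore nondecreasing, so
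\[
\sum_{j<L}x(j)f_j\ge\sum_{j<L}p_{1j}f_j .
\]
On the states $j\ge L$, the measures $x'$ and $P_1$ have equal mass, and the tail sums of $x'$ are at least those of $P_1$. Adding the two parts gives $\sum_jx'(j)f_j\ge0$, so $b\gs y_1$. Moreover,
\[
\mu\,q(b)=\sum_jx'(j)q_j\le(1-q_1)q_{L-1}+q_1q_K=\kappa .
\]
Using the first bound on $E_j$ for $x'$ and the second for $x-x'$, we obtain
\[
\sum_jx(j)E_j\le\mu X_n(\eta;b,z')+(1-\mu)\,\eta G^n(y_1).
\]
Now (\ref{eq:X}) gives (\ref{eq:goal}).

\emph{Step 5: the case $k=L$.} Here
\[
W_{n+1}(\delta_L,x,z)=d_L+\beta\sum_jx(j)\big[W_n(P_L,P_j,z')-W_n(P_j,z',P_{L-1})\big].
\]
By (C), it suffices to show that, for every $j$,
\[
E'_j:=C_j-W_n(P_L,P_j,z')+W_n(P_j,z',P_{L-1})\le h-r_{L-1}.
\]
For $j\ge L$ we have $C_j\le W_n(\eta,P_j,z')$. So $E'_j\le-\Gamma_n(P_{L-1};P_j,z')$, and Property~\ref{p:rot}(iv) applies. For $j<L$,
\[
E_j'=\big[W_n(P_L,z',P_j)-W_n(P_L,P_j,z')\big]-X_n(P_{L-1}-P_j;P_j,z'),
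\]
and the subtracted term is nonnegative. The two policies in the bracket agree until the head is seen in a state $i<L$, after $\tau\ge1$ slots. If the horizon has not ended, the lists are then $(z'P^\tau,P_jP^\tau,P_i)$ and $(P_jP^\tau,z'P^\tau,P_i)$. By (\ref{eq:lift}) and (\ref{eq:sand}), the value of the first exceeds that of the second by at most $h-P_jP^\tau R\le h-r_{L-1}$. Since $h\ge r_{L-1}$ and $\beta\le1$, the bracket obeys the same bound. This completes the induction.
\end{proof}

\begin{thebibliography}{10}
\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.
\bibitem{pt} C. H. Papadimitriou and J. N. Tsitsiklis, ``The complexity of optimal queuing network control,'' \emph{Math. Oper. Res.}, vol.~24, 1999.
\bibitem{zkl} Q. Zhao, B. Krishnamachari, and K. Liu, ``On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance,'' \emph{IEEE Trans. Wireless Commun.}, vol.~7, 2008; arXiv:0712.0035.
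\bibitem{ahmad} S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009; arXiv:0811.0637.
\bibitem{al} S. H. A. Ahmad and M. Liu, ``Multi-channel opportunistic access: A case of restless bandits with multiple plays,'' in \emph{Proc. 47th Allerton Conf.}, 2009.
\bibitem{lla} Y. Liu, M. Liu, and S. H. A. Ahmad, ``Sufficient conditions on the optimality of myopic sensing in opportunistic channel access: A unifying framework,'' arXiv:1309.3692.
\bibitem{ot} Y. Ouyang and D. Teneketzis, ``On the optimality of myopic sensing in multi-state channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1305.6993.
\bibitem{wcy} K. Wang, L. Chen, and J. Yu, ``On optimality of myopic policy in multi-channel opportunistic access,'' \emph{IEEE Trans. Commun.}, vol.~65, 2017.
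\bibitem{wang} K. Wang, ``Optimality of myopic policy for restless multiarmed bandit with imperfect observation,'' arXiv:1602.00195.
\bibitem{nino} J. Ni\~no-Mora, ``Markovian restless bandits and index policies: A review,'' arXiv:2601.13045.
\end{thebibliography}
\end{document}
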